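# Lower Bounds for Tour Concatenation and the k-Tour Bound in the Minimum Latency Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *minimum latency problem* is to order $n$ points of a metric space, starting from a root, so that the sum of their arrival times is least. Goemans and Kleinberg showed that some concatenation of optimal $k$-TSP tours is within a factor $\gamma=3.5911\ldots$ of the optimum, where $\gamma\ln\gamma=\gamma+1$. Their proof compares a shortest path in an auxiliary graph with the *$k$-tour bound*, which is half the sum of the lengths of these tours.

We show that the worst ratio of these two quantities on $n$ points is $\gamma-(1+o(1))(\gamma+1)\pi^2/(2\ln^2n)$. The same formula gives the worst-case ratio of the algorithm, run with exact $k$-TSP tours, against the true optimum. This holds in metrics where the optimal $k$-tours are unique, and on trees if ties are broken unfavorably. We also construct point sets on two parallel lines in the plane on which *every* tour has latency more than 3.2 times the $k$-tour bound.

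## 1 Introduction

In the minimum latency problem (MLP) we are given $n$ points of a metric space, one of which is the root. A tour starts at the root and serves the points in some order. Its *latency* is the sum, over all points, of the distance covered before the point is served. We write OPT for the least latency.

Let $T_k$ be a shortest closed tour through the root that serves at least $k$ points, and let $d_k$ be its length. Then
$$\mathrm{OPT}\ \ge\ \mathrm{LB}:=\tfrac12\sum_{k=2}^n d_k .$$
A *concatenation* follows $T_{j_1},\ldots,T_{j_m}$ for some $j_1<\cdots<j_m=n$, each in one of its two directions, and skips points already served. Blum et al. [3] used concatenations to obtain the first constant approximation ratio. Goemans and Kleinberg [7] chose the indices by a shortest-path computation and obtained latency at most $\tau_n\cdot\mathrm{LB}$, where $\tau_n$ depends only on $n$ and $\sup_n\tau_n=\gamma$. They computed several values of $\tau_n$ and remarked on its slow convergence.

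Their argument remains a standard tool. Chaudhuri, Godfrey, Rao and Talwar [6] combined it with a stronger lower bound, based on paths, to obtain ratio $\gamma$ in general metrics; see also Post and Swamy [10]. Archer and Blasiak [1] obtained ratio 3.03 on trees, and Sitters [11] gave approximation schemes for trees and for the plane.

The tightness proof in [7] concerns a sequence of numbers $d_k$. It does not give a metric on which the algorithm is far from optimal, or one on which LB is far from OPT. We supply examples of both kinds. Put
$$\Gamma(x)=\gamma-\frac{(\gamma+1)\pi^2}{2x^2}.$$
We prove that $\tau_n=\Gamma(\ln n)+O(1/\ln^3n)$. We then show that the true worst-case ratio of the algorithm with exact $k$-tours is $\Gamma(\ln n)+O(\ln\ln n/\ln^3n)$, and that no other choice of indices or directions does better. Finally we give Euclidean instances with $\mathrm{OPT}>3.2\cdot\mathrm{LB}$. Thus no algorithm, whatever its running time, can be shown to have ratio 3.2 by comparison with LB.

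The closest earlier result to the last of these comes from on-line search. The optimal randomized competitive ratio on $m$ rays is $(3.088\ldots+o(1))m$ [8, 9], which suggests a gap of 3.088 between OPT and LB on stars of long paths. Our example exceeds this constant, although it does not reach $\gamma$.

### 1.1 Overview.

The upper bound of [7] uses a geometric sequence with a random offset, and its tightness is certified by a potential function. We borrow both devices in Section 2, but replace geometric growth by solutions of
$$\tau F'(t)=F(t)+F(t+1).$$
When $\tau$ is just below $\gamma$, the relevant solutions oscillate slowly, and one half-period has to accommodate all $n$ points. This is the source of the term $\pi^2/\ln^2n$. De Bruijn [5] found a correction of the same form for finite sections of Carleman's inequality.

To turn the extremal sequence into a tree, we lay it out along a path, on which the optimal tour simply walks outward. We then attach polylogarithmically many leaves to the root. They cost the optimum almost nothing, but they force a concatenation to keep returning to the root.

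To make returns necessary for *every* tour we need a different construction, given in Section 3. We use inverse-square densities on both sides of the root, as is familiar from linear search [2], but we split the points between two parallel lines. Each position must then be passed twice. A tour may respond by doubling back, a behavior also seen in search with faulty detection [4]. The main step is to bound what it gains by doing so.

## 2 Concatenated Tours on Trees

It is convenient to index a tour by the number of points it omits. A *profile* is a sequence $\ell(0)\ge\ell(1)\ge\cdots\ge\ell(N)=0$ that is not identically zero. Define
$$S(\ell)=\sum_{r=0}^{N-1}\ell(r),\qquad \sigma(\ell)=\min_{N=r_0>r_1>\cdots>r_m=0}\ \sum_{i=1}^m (r_{i-1}+r_i)\,\ell(r_i).$$
An instance has the profile $\ell(r)=d_{n-r}/2$, with $N=n-1$. For this profile $S(\ell)=\mathrm{LB}$, and $\sigma(\ell)$ is the length of the shortest path computed in [7]. The number $\tau_n$ is the supremum of $\sigma(\ell)/S(\ell)$ over all profiles with $N=n-1$.

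Lemmas 1 and 2 of [7] state that the algorithm's tour has latency at most $\sigma(\ell)$ and that $\mathrm{OPT}\ge S(\ell)$. Their proofs hold in any metric.

**Theorem 1** $\tau_n=\Gamma(\ln n)+O(1/\ln^3n)$.

**Theorem 2** *For every sufficiently large $n$ there are a weighted tree on $n$ vertices and a choice of optimal tours $T_2,\ldots,T_n$ such that every concatenation has latency at least*
$$\left(\Gamma(\ln n)-O\!\left(\frac{\ln\ln n}{\ln^3n}\right)\right)\mathrm{OPT}.$$
*The same bound holds in an $n$-point metric in which each $T_k$ is unique up to direction.*

**Corollary 3** *Run with exact $k$-TSP tours, the algorithm of [7] has worst-case approximation ratio $\Gamma(\ln n)+O(\ln\ln n/\ln^3n)$ on $n$-point metrics.*

Here a tour is an ordering of points, and a point is served when its turn comes. Theorem 2 does not cover algorithms that reorder the concatenation afterwards.

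Write $h=\ln\gamma$. For a large parameter $x$, put $\omega=\pi h/x$ and $H=\pi/\omega$. All implied constants in this section are absolute.

**Lemma 4** *For large $x$ there are real numbers $\xi=h+O(\omega^2)$ and $\tau=\Gamma(x)+O(x^{-4})$ such that $\zeta=\xi+i\omega$ satisfies $\tau\zeta=1+e^\zeta$.*

*Proof.* The imaginary and real parts of the equation amount to
$$\tau=e^\xi\,\frac{\sin\omega}{\omega},\qquad e^\xi\left(\xi\,\frac{\sin\omega}{\omega}-\cos\omega\right)=1. \tag{1}$$
The left side of the second equation is analytic in $\xi$ and $\omega^2$, and equals $e^\xi\big(\xi-1+(\frac12-\frac\xi6)\omega^2+O(\omega^4)\big)$. At $(\xi,\omega)=(h,0)$ its value is 1 and its $\xi$-derivative is $\gamma h$. The implicit function theorem gives
$$\xi=h-\left(\frac1{2h}-\frac16\right)\omega^2+O(\omega^4).$$
Hence $\tau=\gamma-\gamma\omega^2/(2h)+O(\omega^4)$. Now use $\gamma h=\gamma+1$. ∎

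Note that $\xi H=x+O(1/x)$. The function $F(t)=e^{\xi t}\sin(\omega t)/\omega$ satisfies
$$\tau F'(t)=F(t)+F(t+1). \tag{2}$$
In particular, it is increasing on $[0,H-1]$.

**Lemma 5** *If $x$ is large and $N\le e^{\xi(H-3)}$, then every profile on $\{0,\ldots,N\}$ has $\sigma(\ell)\le\tau S(\ell)$.*

*Proof.* Let $f=F/F(1)$. Then $f(0)=0$, $f(1)=1$, and $f(H-2)=2e^{\xi(H-3)}\cos\omega\ge N$. Choose $t^*\in[1,H-2]$ with $f(t^*)=N$.

Let $U$ be uniform in $[0,1)$. Consider the path that starts at $N$ and visits $\lfloor f(t)\rfloor$ for those $t\in\{U,U+1,\ldots\}$ that are less than $t^*$, in decreasing order and omitting repetitions. It ends at 0. The step entering $\lfloor f(t)\rfloor$ starts at a number no larger than $f(t+1)$; this includes the first step. By (2), the expected length of the path is at most
$$\int_0^{t^*}\big(f(t)+f(t+1)\big)\,\ell(\lfloor f(t)\rfloor)\,dt=\tau\int_0^N\ell(\lfloor r\rfloor)\,dr=\tau S(\ell).\qquad ∎$$

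For the matching lower bound we need a profile that is also convex, so that it can later be realized by a tree.

**Lemma 6** *There is a constant $C$ with the following property. If $x$ is large, $R\ge1$ and $N\ge CRe^x$, then there is a strictly decreasing, strictly convex profile on $\{0,\ldots,N\}$ with*
$$\sigma(\ell)\ge\big(\Gamma(x)-O(x^{-3})\big)S(\ell),\qquad \ell(0)=O\!\left(\frac{S(\ell)}{Rx^3}\right).$$

*Proof.* Let $G(t)=e^{-\xi t}\sin(\omega(t+\theta))/\omega$. For any $\theta$ we have $-\tau G'(t)=G(t)+G(t-1)$. We first choose $\theta=O(1)$ so that, for all $t$,
$$\big(F(t)+F(t+1)\big)G(t)=\int_t^{t+1}F'(s)G(s-1)\,ds. \tag{3}$$
Let $B(F,G)$ denote the left side minus the right side. This expression is bilinear, and direct calculation using (1) gives
$$B(e^{\zeta t},e^{-\bar\zeta t})=\zeta e^{2i\omega t}\left(\tau-e^\xi\frac{\sin\omega}{\omega}\right)=0,\qquad B(e^{\zeta t},e^{-\zeta t})=1+e^\zeta-\zeta e^\zeta .$$
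Since $\omega F=\operatorname{Im}e^{\zeta t}$ and $\omega G=\operatorname{Im}(e^{i\omega\theta}e^{-\bar\zeta t})$, it follows that
$$2\omega^2B(F,G)=\operatorname{Re}\big[e^{-i\omega\theta}(1+e^\zeta-\zeta e^\zeta)\big].$$
Expanding at $\zeta=h$ gives $1+e^\zeta-\zeta e^\zeta=-i\gamma h\omega+O(\omega^2)$, whose argument is $-\pi/2+O(\omega)$. So some $\theta=O(1)$ gives (3).

Fix a constant $K\ge|\theta|+3$ and let $J=[K,H-K]$. For $0<t<H$ we have $|\omega\cot\omega t|\le1/\min(t,H-t)$. Hence on $[K-1,H-K+1]$ the functions $F$ and $G$ are positive, and
$$F'/F\quad\text{and}\quad -G'/G\quad\text{lie in }[\xi-\tfrac12,\ \xi+\tfrac12]. \tag{4}$$
In particular $F$ increases and $G$ decreases there. Within distance 1 of either end of $J$, the products $FG$, $F'G$ and $F'(t)G(t-1)$ are $O(1)$.

Put $a=F(K)$ and $b=F(H-K)$, and define $g$ on $[a,b]$ by $g(F(t))=G(t)$. Its slope is
$$-\frac{G(t)+G(t-1)}{F(t)+F(t+1)},$$
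which increases with $t$, so $g$ is convex. Extend $g$ to $[0,a]$ along its tangent at $a$. Extend it beyond $b$ along its tangent at $b$ until it reaches zero, and by zero afterwards. By (4), $g(0)=O(1)$, the support of $g$ ends at $O(b)=O(e^x)$, and the two added pieces have integral $O(1)$. Thus
$$I:=\int_0^\infty g=\int_JF'G+O(1)=\Theta(x^3).$$

Define a potential on $[a,b]$ by $\psi(F(t))=\int_K^tF'(s)G(s-1)\,ds$. We claim that
$$\psi(r)-\psi(s)\le(r+s)\,g(s)\qquad(a\le s\le r\le b). \tag{5}$$
Write $s=F(t)$ and $r=F(u)$. The slack in (5) is
$$\big(F(u)+F(t)\big)G(t)-\int_t^uF'(v)G(v-1)\,dv .$$
Its $u$-derivative is $F'(u)\big(G(t)-G(u-1)\big)$, so on $[t,H-K+1]$ it is least at $u=t+1$. There it vanishes by (3). This proves (5).

By (2), the left side of (3) is $\tau F'(t)G(t)$. Integrating (3) over $J$ therefore gives $\psi(b)-\psi(a)=\tau I+O(1)$.

Extend $\psi$ by constants outside $[a,b]$. Inequality (5) then holds for all $r>s\ge0$, except that when $s<a<r$ it may fail by at most $ag(a)=O(1)$. A decreasing sequence has at most one such step. So every real sequence $r_0>\cdots>r_m=0$ with $r_0\ge b$ satisfies
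$$\sum_i(r_{i-1}+r_i)\,g(r_i)\ge\tau I-O(1).$$

Now put $\ell(r)=g(r/R)$. For a suitable $C$ we have $\ell(N)=0$. Moreover $\sigma(\ell)\ge R(\tau I-O(1))$ and $RI\le S(\ell)\le RI+g(0)$. These give both estimates. Adding a sufficiently small positive multiple of $(N-r)^2$ makes $\ell$ strictly decreasing and strictly convex. ∎

*Proof of Theorem 1.* For the upper bound, apply Lemma 5 with $x=\ln n+4$, noting that $3h<4$. For the lower bound, apply Lemma 6 with $R=1$ and $x=\ln((n-1)/C)$. In both cases $\Gamma(x)=\Gamma(\ln n)+O(1/\ln^3n)$. ∎

*Proof of Theorem 2.* Let $L=\ln n$ and $\varepsilon=L^{-3}$. For an integer $N$, let $X$ consist of the numbers $\lfloor(1+\varepsilon)^j\rfloor$, $j\ge0$, that lie in $[1,N-1]$. Take the largest $N$ with $1+N+|X|\le n$. If necessary, add one more integer of $[1,N-1]$ to $X$ to obtain equality. Then $|X|=O(L^4)$.

Lemma 6, with $R=L^6$ and $x=L-7\ln L$, gives a profile $\ell$ for which, writing $S=S(\ell)$,
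$$\sigma(\ell)\ge\big(\Gamma(L)-O(L^{-3}\ln L)\big)S,\qquad \ell(0)=O(S/L^9). \tag{6}$$

The tree has a path $p_{N-1},\ldots,p_0$ leading away from the root, with $p_r$ at distance $\ell(r)$. The edge entering $p_r$ has length $\delta_r=\ell(r)-\ell(r+1)$, and these lengths increase strictly along the path. For each $r\in X$, attach a leaf $b_r$ to the root by an edge of length strictly between $\delta_r$ and $\delta_{r-1}$. We reserve the word "leaf" for these vertices. Their edges have total length at most $\ell(0)$. Serving the path first and the leaves afterwards shows that
$$\mathrm{OPT}\le S+4|X|\,\ell(0)=(1+O(L^{-5}))S. \tag{7}$$

List the non-root vertices by increasing length of their entering edge. The path vertices appear in order, and $b_r$ appears just after $p_r$. Each prefix of the list forms a subtree together with the root. Hence an optimal $k$-tour serves exactly the root and the first $k-1$ vertices of the list.

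Color the path vertices alternately red and blue, and do the same with the leaves in list order. Consider the following cyclic *master order*:

> root, red leaves, red path vertices going outward, blue path vertices going inward, blue leaves.

Let $T_k$ serve its vertices in this order. It traverses each edge of its subtree twice, so it is optimal.

A concatenation cuts the list into consecutive *batches*, and serves each batch in master order or its reverse. Call a maximal sequence of path vertices served with no leaf in between a *run*. The path vertices of one batch lie in one run. So each run has vertex set $\{p_{r-1},\ldots,p_s\}$ for some $r>s$, and the successive pairs $(r,s)$ form a decreasing path from $N$ to 0.

Viewed as a walk in the tree, each run starts from the root, and each run but the last returns there. It therefore delays each of the $s$ later path vertices by at least $2\ell(s)$. We charge the run for these delays, and for the times of its own vertices measured from its start. There are two cases.

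(i) *The run comes from one batch.* A vertex $p_j$ of the outward color has time at least $\ell(j)$. A vertex $p_j$ of the inward color has time at least $2\ell(s)-\ell(j)$. Pair each inward vertex $p_j$ with $p_{j-1}$ when the latter is in the run. Each pair has total time at least $2\ell(s)$, and at most two vertices are unpaired. The charge is at least $(r+s-2)\ell(s)$.

(ii) *The run comes from several batches.* A batch with two or more leaves has leaves of both colors, so it serves a leaf both before and after its path vertices. Hence the first and last batches of the run contain at most one leaf each, and the batches between them contain none. So at most two elements of $X$ lie strictly between $s$ and $r$.

Let $s'=\max(s,1/\varepsilon)$. The first three powers of $1+\varepsilon$ that are at least $s'+1$ have distinct integer parts, all greater than $s$ and at most $(1+\varepsilon)^4s'$. Therefore $r\le(1+\varepsilon)^4s'$. The charge is at least $2s\,\ell(s)=(r+s)\ell(s)-(r-s)\ell(s)$.

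In both cases the charge falls short of $(r+s)\ell(s)$ by at most $5\varepsilon s\,\ell(s)$ if $s\ge1/\varepsilon$, and by at most $2\ell(0)/\varepsilon$ otherwise. The latter happens for $O(1/\varepsilon)$ runs. The latency is thus at least
$$(1-5\varepsilon)\,\sigma(\ell)-O(\ell(0)/\varepsilon^2).$$
Together with (6) and (7), this proves the first statement.

For the second, place the vertices on a unit circle in master order, and add $\eta$ times their Euclidean distance to the tree metric. For small $\eta>0$, every optimal $k$-tour in the new metric is optimal in the tree, so its vertex set is as before. The only shortest tour of points on a circle is their cyclic order. So $T_k$ is now the unique optimum, up to direction. Every latency changes by an amount that tends to zero with $\eta$. ∎

As a numerical comparison, solving (1) with $\xi H=\ln n+0.89$ reproduces the values $\tau_{20}$, $\tau_{160}$ and $\tau_{300}$ reported in [7] to within $0.01$. The constant $0.89$ is fitted, and we prove nothing about it.

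## 3 Arbitrary Tours in the Plane

In the examples above LB is almost exact, and the loss is due to the algorithm. We now show that a loss of 3.2 can be due to LB alone.

**Theorem 7** *There are finite point sets in the Euclidean plane, contained in two parallel lines, for which $\mathrm{OPT}>3.2\cdot\mathrm{LB}$.*

We begin with a continuous problem on the real line. Give the positive side the *scale* $q=3$ and the negative side the scale $q=1$. On a side of scale $q$, the point at distance $qu$ from the origin has *level* $u$.

Fix a large $M$ and define a measure $\mu$ as follows. On a side of scale $q$ it has mass $q\,du/u^2$ at levels $u\in[1,M]$, and a further mass $q/M$ spread uniformly over levels $[M,2M]$. The total mass is 4. For $1\le u\le M$, the mass beyond level $u$ on that side is $q/u$.

A *trajectory* is a piecewise linear motion on the line that starts at the origin and has speed at most 1. Let $t_1(p)$ and $t_2(p)$ be the first and second times at which it is at $p$. We ignore the null set of positions at which its velocity changes. The *cost* of the trajectory is
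$$\int\frac{t_1+t_2}{2}\,d\mu=\int_0^\infty W(t)\,dt,\qquad W(t)=\tfrac12\mu\{t_1>t\}+\tfrac12\mu\{t_2>t\}.$$

**Lemma 8** *Every trajectory has cost at least $51.25\ln M-O(1)$.*

*Proof.* We may assume that the cost is finite. At the first moment the trajectory reaches level $M$, replace its remainder by a direct return to the origin at unit speed, and stop there. During this return, $W$ exceeds its original value by at most $3/M$. Indeed, positions below level $M$ on that side get their next pass as early as possible, and the other side could not yet have been reached again. The return takes time at most $3M$. So, at a loss of 9, it suffices to bound $\int W$ over the stopped trajectory.

The *frontier* of a side is the larger of 1 and the highest level reached there so far. Cut the trajectory at visits to the origin into *stages* $1,\ldots,m$, so that each stage advances just one frontier and the sides alternate. Suppose stage $i$ advances the side of scale $q_i$ from $x_{i-2}$ to $x_i$. Here $x_{-1}=x_0=1$ and $x_m=M$. Extend the alternating sequence $q_i$ to $i=0,-1$, and put
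$$\beta_i=\frac{q_{i-1}\,x_i}{q_i\,x_{i-1}},\qquad c_i=\frac{x_i}{x_{i-2}}=\beta_i\beta_{i-1},\qquad \alpha=2\sqrt2 .$$

**Claim 1** *For some $z\in[1,c_i]$, the integral of $W$ over stage $i$ is at least*
$$q_i^2\left[1+2\beta_i+z+\alpha\ln\frac{c_i}{z}+2\left(\frac{\beta_i}{z}-\frac1{\beta_{i-1}}\right)\right]. \tag{8}$$

*Proof of Claim 1.* Divide both time and mass by $q_i$, which accounts for the factor $q_i^2$. Write $x=x_{i-2}$, $y=x_i$, $\beta=\beta_i$ and $c=c_i$. Throughout the stage, the mass beyond the other frontier is $P=\beta/y$.

Let $f(t)$ be the advancing frontier. Then $W(t)$ is at least $P+1/f(t)$, plus half the mass of those levels in $(x,y)$ on this side that have been passed exactly once. Hence
$$\int W\,dt\ \ge\ \int\left(P+\frac1{f(t)}\right)dt+\int_x^y\frac{t_2(u)-t_1(u)}{2u^2}\,du. \tag{9}$$
Since the speed is at most 1, we may bound the first integral on the right by charging $(P+1/f)\,du$ for each crossing of level $u$ on this side.

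The last crossing of each $u\in(0,y)$ in the stage has $f=y$. The first has $f=\max(x,u)$. Together these contribute
$$2\beta+2+\int_x^y\frac{du}{u}.$$

Now fix $u\in(x,y)$. If level $y$ is reached before $t_2(u)$, then $t_2(u)-t_1(u)\ge2(y-u)$, and the last integrand of (9) is at least $(y-u)/u^2$.

Otherwise $u$ has a second and a third crossing, both distinct from the last. The frontier has the same value $f$ at both, and $t_2(u)-t_1(u)\ge2(f-u)$. These two crossings and the last integrand of (9) contribute at least
$$2P+\frac2f+\frac{f-u}{u^2}\ \ge\ 2P+\frac{\alpha-1}{u}.$$

Adding the contributions and substituting $s=y/u$, we obtain the lower bound
$$2\beta+2+\int_x^y\min\left\{\frac y{u^2},\ 2P+\frac\alpha u\right\}du=2\beta+2+\int_1^c\min\left\{1,\ \frac{2\beta}{s^2}+\frac\alpha s\right\}ds .$$
The second entry of the last minimum is decreasing. So for some $z\in[1,c]$, the minimum is the first entry on $(1,z)$ and the second on $(z,c)$. Integrating, and using $\beta/c=1/\beta_{i-1}$, gives (8). ∎

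We next bound (8) by a function of $\beta_i$ plus a function of $\beta_{i-1}$. Set $\lambda_3=\frac12$ and $\lambda_1=3$, and define
$$\phi_q(w)=\begin{cases}2w & \text{if } 2w\le\lambda_q,\\ \lambda_q\big(1+\ln(2w/\lambda_q)\big)&\text{otherwise.}\end{cases}$$
Write $q=q_i$. Since $\phi_q'\le2$ and $\beta_i/z\ge1/\beta_{i-1}$, the last term in the bracket of (8) is at least $\phi_q(\beta_i/z)-\phi_q(1/\beta_{i-1})$.

The inequality $v\ge v_0(1+\ln(v/v_0))$ holds for all $v,v_0>0$. It shows that the logarithmic formula is a lower bound for $\phi_q$ everywhere. Applying it also with $v=z$ and $v_0=\alpha+\lambda_q$, the terms in $\ln z$ cancel and we get
$$z-\alpha\ln z+\phi_q(\beta_i/z)\ \ge\ C_q+\lambda_q\ln\beta_i,$$
where
$$C_q=(\alpha+\lambda_q)\big(1-\ln(\alpha+\lambda_q)\big)+\lambda_q\big(1+\ln(2/\lambda_q)\big).$$
Numerically, $C_3=0.5191\ldots$ and $C_1=-2.6620\ldots$. Thus stage $i$ costs at least $A_{q_i}(\beta_i)+B_{q_i}(\beta_{i-1})$, where
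$$A_q(\beta)=q^2\big[1+C_q+2\beta+(\alpha+\lambda_q)\ln\beta\big],\qquad B_q(\beta)=q^2\big[\alpha\ln\beta-\phi_q(1/\beta)\big].$$

For $1\le i<m$, collect the two terms involving $\beta_i$ and subtract $51.25\ln\beta_i$. What remains is $D_{q_i}(\beta_i)$, where
$$\begin{aligned}
D_3(\beta)&=9(1+C_3)+18\beta-\phi_1(1/\beta)-k_3\ln\beta, & k_3&=46.75-10\alpha=18.4657\ldots,\\
D_1(\beta)&=1+C_1+2\beta-9\phi_3(1/\beta)-k_1\ln\beta, & k_1&=48.25-10\alpha=19.9657\ldots.
\end{aligned}$$
Their derivatives satisfy
$$\beta D_3'(\beta)=18\beta+\min(2/\beta,\,3)-k_3,\qquad \beta D_1'(\beta)=2\beta+\min(18/\beta,\,9/2)-k_1 .$$
Both right sides are increasing in $\beta$. So the minima are attained at
$$\beta=\frac{k_3+\sqrt{k_3^2-144}}{36}\approx0.9028\qquad\text{and}\qquad\beta=\frac{k_1+\sqrt{k_1^2-144}}{4}\approx8.9807,$$
respectively. Substituting gives $\min D_3>29.59$ and $\min D_1>-29.54$. The scales alternate, so $\sum_{i<m}D_{q_i}(\beta_i)\ge-30$.

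Two end terms remain. The term $B_{q_1}(\beta_0)$ is bounded, because $\beta_0\in\{3,\frac13\}$. The function $A_q(\beta)-51.25\ln\beta$ is bounded below on $\beta>0$, because its coefficient of $\beta$ is positive and its coefficient of $\ln\beta$ is negative. The total cost is therefore at least $51.25\sum_{i=1}^m\ln\beta_i-O(1)$. Finally, $\prod_{i=1}^m\beta_i=Mq_0/q_m\ge M/3$. ∎

*Proof of Theorem 7.* Divide the real line into $\nu$ intervals of equal $\mu$-mass, and choose in each a median $p$ lying in the support of $\mu$. The instance consists of the root $(0,0)$ and the points $(p,0)$ and $(p,1)$ for each chosen $p$. To normalize, give each non-root point the weight $2/\nu$. We let $\nu\to\infty$ with $M$ fixed.

The rectangle $[-u,3u]\times[0,1]$ has perimeter $2(4u+1)$. Its boundary contains the root and all points of level at most $u$. Ordering the points by level, we get
$$\limsup_{\nu\to\infty}\ \frac2\nu\,\mathrm{LB}\ \le\ \int(4u+1)\,d\mu\ \le\ 16\ln M+36. \tag{10}$$

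Now follow an optimal tour at unit speed along straight segments. Let $w(t)$ be the weight not yet served at time $t$, so that $\int_0^\infty w=2\,\mathrm{OPT}/\nu$. Comparison with the rectangle for $u=2M$ shows that this integral is $O(M)$. Hence $w(T)=O(M/T)$ for every $T>0$.

The horizontal projection of the tour is a trajectory. Let $T=\nu^{1/3}$. By any time $t\le T$ the tour has changed lines at most $T$ times, since each change takes at least one unit of time. Let $I_j$ be the projection of the part of line $j$ that it has covered by time $t$. Each $I_j$ is a union of $O(T)$ intervals, so the weight served is at most
$$\tfrac12\mu(I_0)+\tfrac12\mu(I_1)+O(T/\nu).$$
The projection has been at each position of $I_0\cup I_1$ at least once, and at each position of $I_0\cap I_1$ at least twice. Therefore $W(t)\le w(t)+O(T/\nu)$.

After time $T$, continue the trajectory instead by sweeping the support of $\mu$ twice, which takes time $O(M)$. The resulting cost is at most
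$$\frac2\nu\,\mathrm{OPT}+O\!\left(\frac{T^2}\nu\right)+O(M)\left(\frac MT+\frac T\nu\right)=\frac2\nu\,\mathrm{OPT}+o(1).$$
By Lemma 8 and (10),
$$\liminf_{\nu\to\infty}\frac{\mathrm{OPT}}{\mathrm{LB}}\ \ge\ \frac{51.25\ln M-O(1)}{16\ln M+36}.$$
Since $51.25/16>3.203$, this exceeds 3.2 for large $M$. ∎

## 4 Conclusion

The analysis in [7] of the concatenation of optimal $k$-tours is tight against the true optimum, even in its second-order term. Any other algorithm analyzed against the $k$-tour bound must lose a factor greater than 3.2, already in the plane.

We have not determined the supremum of $\mathrm{OPT}/\mathrm{LB}$ over all metrics; it lies between 3.203 and $\gamma$. The example of Section 3 depends on a closed tour doing useful work in both directions, and we make no claim about the stronger bounds based on $k$-trees or on paths [1, 6].

On trees, Theorem 2 uses optimal tours that pass some vertices on the way out and serve them only on the way back. It would be interesting to know the exact ratio when every vertex is served as soon as it is passed.

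## References

[1] A. Archer and A. Blasiak, "Improved approximation algorithms for the minimum latency problem via prize-collecting strolls," *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[2] A. Beck and D. J. Newman, "Yet more on the linear search problem," *Israel J. Math.*, 8(1970), pp. 419–429.

[3] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan and M. Sudan, "The minimum latency problem," *Proc. 26th ACM Symposium on Theory of Computing*, 1994, pp. 163–171.

[4] A. Bonato, K. Georgiou, C. MacRury and P. Prałat, "Probabilistically faulty searching on a half-line," *Proc. 14th Latin American Symposium on Theoretical Informatics*, 2020.

[5] N. G. de Bruijn, "Carleman's inequality for finite series," *Indagationes Mathematicae*, 25(1963), pp. 505–514.

[6] K. Chaudhuri, B. Godfrey, S. Rao and K. Talwar, "Paths, trees, and minimum latency tours," *Proc. 44th IEEE Symposium on Foundations of Computer Science*, 2003, pp. 36–45.

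[7] M. Goemans and J. Kleinberg, "An improved approximation ratio for the minimum latency problem," *Mathematical Programming*, 82(1998), pp. 111–124.

[8] M.-Y. Kao, Y. Ma, M. Sipser and Y. Yin, "Optimal constructions of hybrid algorithms," *J. Algorithms*, 29(1998), pp. 142–164.

[9] M.-Y. Kao, J. Reif and S. Tate, "Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem," *Information and Computation*, 131(1996), pp. 63–79.

[10] I. Post and C. Swamy, "Linear-programming based approximation algorithms for multi-vehicle minimum latency problems," *Proc. 26th ACM-SIAM Symposium on Discrete Algorithms*, 2015; arXiv:1411.4573.

[11] R. Sitters, "Polynomial time approximation schemes for the traveling repairman and other minimum latency problems," *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms*, 2014.
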